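\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\tcbset{rounded corners, colback=white, boxrule=1.5pt, arc=5pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\TS}{\mathtt{TS}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning of Neural Networks by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning of neural networks with sign activations on the unit ball of $\R^d$, when the first hidden layer has margin $\gamma$. Daniely, Mehalel and Mossel proved that $\tilde O(\TS(d,\gamma)/\gamma^2)$ mistakes suffice and that $\TS(d,\gamma)$ mistakes can be forced, where $\TS$ is the totally-separable-packing number.

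We give a short, self-contained proof of their theorem. The upper bound comes from a single potential, which measures how well a random Gaussian first layer fits the data. Every mistake halves the potential, and the margin keeps it from being too small. The learner does not need to know $\gamma$. A short additional argument shows that it makes only $\tilde O(\TS(d,\gamma))$ mistakes, which closes the gap between the two bounds up to one logarithmic factor.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We consider the following prediction game. In round $t$, a deterministic learner $\Lrn$ sees an instance $x_t$ in the unit ball $B(\R^d)$, guesses its label in a finite set $\cY$ with $|\cY|\ge2$, and is then told the correct label $y_t$. The game is \emph{realizable}: the labels are computed by an unknown feedforward \emph{target network} with sign activations, of any width and depth. The number of wrong guesses on the sequence $S=x_1,\ldots,x_T$ is denoted by $\M(\Lrn,S)$.

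Daniely, Mehalel and Mossel \cite{DMM25} showed that two quantities govern this game.
\begin{enumerate}
\item The \emph{margin} $\gamma_1$ is the least distance from an instance of $S$ to the hyperplane of a neuron in the first hidden layer.
\item The \emph{totally-separable-packing number} $\TS(d,\eps)$ is the largest size of a \emph{$(d,\eps)$-TS-packing}. This is a set $P\subset B(\R^d)$ in which every two points are separated by some affine hyperplane at distance at least $\eps$ from all of $P$.
\end{enumerate}
In upper bounds we assume that $0<\gamma_1\le1$. (If $\gamma_1>1$, no neuron separates two instances, and all labels are equal.)

\subsection{Main results}

\subsubsection{Characterization}

Our main contribution is a simpler proof of the main theorem of \cite{DMM25}.

\begin{theorem}[{\cite[Theorem 1.1]{DMM25}}]\label{thm:main}
Some learner $\Lrn$ satisfies
\[
\M(\Lrn,S)=\tilde O\left(\frac{\TS(d,\gamma_1)}{\gamma_1^2}\right)
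\]
for all target networks with input dimension $d$ and all realizable sequences $S$. Conversely, given a learner $\Lrn$, $\eps>0$ and $d\ge1/\eps^2$, one can find a network with input dimension $d$ and a realizable sequence $S$ with $\gamma_1\ge\eps$ and
\[
\M(\Lrn,S)=\Omega\left(\TS(d,\eps)+1/\eps^2\right).
\]
\end{theorem}

The whole proof is in Sections~\ref{sec:learner} and~\ref{sec:char}. As in \cite{DMM25}, the $\tilde O$ hides one logarithm of its argument, and the bound does not depend on $T$, on $|\cY|$ or on the size of the network. The only outside fact we use is the standard Gaussian tail bound.

\subsubsection{A nearly tight bound}

The authors of \cite{DMM25} ask for the correct mistake bound between their two estimates. Our learner answers this up to a logarithmic factor.

\begin{theorem}\label{thm:tight}
Some learner $\Lrn$, which is not given $\gamma_1$, satisfies
\[
\M(\Lrn,S)=O\big(\TS(d,\gamma_1)\log(2\,\TS(d,\gamma_1))\big)
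\]
for all target networks with input dimension $d$ and all realizable sequences $S$. The implied constant is universal.
\end{theorem}

This is shown in Section~\ref{sec:tight}, which is not needed for Theorem~\ref{thm:main}.

\subsection{Related work}

\subsubsection{The earlier proof}

The only previous proof of Theorem~\ref{thm:main} that we know of is the one in \cite{DMM25}. Following \cite{BPS09}, it builds a class of experts. Each expert runs several Perceptrons on update schedules fixed in advance, and maintains a table of labels. The analysis counts the schedules, uses the Perceptron convergence theorem to find a good expert, and bounds two kinds of mistakes of that expert separately. It then aggregates the experts with a multiclass version of Weighted Majority \cite{LW94}. The class is built for a given margin, and an unknown margin is handled by a further algorithm.

Our proof uses no Perceptrons, schedules or label tables, and needs no adaptation step. One pointwise inequality (Lemma~\ref{lem:halving}) and one Gaussian estimate (Lemma~\ref{lem:gauss}) take their place.

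We keep three ideas from \cite{DMM25}, and prove each of them here. The first layer cuts $S$ into at most $\TS(d,\gamma_1)$ parts; no more than that many of its neurons are needed; and every labeling of a TS-packing is realizable. For the second, \cite{DMM25} uses a minimality argument and an auxiliary forest. We use a greedy selection instead, which is a standard proof of Bondy's theorem \cite{Bon72}. Our lower bound construction is essentially theirs.

\subsubsection{Halving and random classifiers}

The halving algorithm and its weighted forms are classical \cite{BF72,Lit88,LW94}. So is the principle that a margin makes the set of consistent linear classifiers large \cite{HG00,GSS11}. Lemma~\ref{lem:cube} is a Gaussian form of the volume bounds in those papers.

Shifting a Gaussian along the target vector to obtain a dimension-free bound is familiar from PAC-Bayesian margin bounds \cite{LS02,McA03} and from Bayesian online prediction \cite{KN04}. Inequality~\eqref{eq:shift} below is known as Borell's shift inequality; see \cite{Lif12}. For i.i.d.\ data, \cite{BHS+24} bounds sample complexity through the probability that a random network imitates a narrow teacher, and our lower bound on the potential is an estimate of the same kind. Finally, the separation of a spherical code in Lemma~\ref{lem:ts} appears in \cite[Example 3]{GSS11}.

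\section{Technical overview}

Suppose first that there are two labels. Draw a random number of Gaussian hyperplanes, and label each of the resulting regions by a fair coin. Let $\Psi$ be the probability that this random classifier fits the examples on which the learner has erred. If the learner always predicts the likelier label, then $\Psi\le2^{-m}$ after $m$ mistakes.

On the other hand, the target cuts $S$ into $Z\le\TS(d,\gamma_1)$ parts using fewer than $Z$ hyperplanes. A Gaussian hyperplane imitates any one of these on the $m$ mistakes with probability $p=(4m)^{-O(1/\gamma_1^2)}$. Guessing the number of hyperplanes and the $Z$ labels costs a further factor of at most $4^{Z}$. Hence
\[
(p/4)^Z\le\Psi\le2^{-m},
\]
and solving for $m$ gives the upper bound.

With more labels, guessing the label of a region would cost a factor of $|\cY|$. We continue to charge a factor of $2$. This is legitimate because a mistake involves only two labels, the predicted one and the true one.

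\section{Definitions and technical background}

\subsection{Notation}

We write $\log$ for the base $2$ logarithm, and set $\sign(0)=1$. A vector $u=(w,b)\in\R^{d}\times\R$ is viewed as the affine function $u(x)=\langle w,x\rangle+b$. Vectors $u,v$ \emph{agree} on a set $A$ if $\sign(u(x))=\sign(v(x))$ for all $x\in A$.

Let $\mu$ be the standard Gaussian measure on $\R^{d+1}$. If $v\sim\mu$ and $x\in B(\R^d)$, then $v(x)$ is a centered Gaussian of variance $\|x\|^2+1\le2$. Thus
\begin{equation}\label{eq:tail}
\Pr[|v(x)|\ge s]\le2e^{-s^2/4}\qquad\text{for all }s\ge0.
\end{equation}

\subsection{Networks and regions}

A tuple $G=(v_1,\ldots,v_g)$ of vectors in $\R^{d+1}$ gives each point $x$ the sign pattern
\[
r_G(x)=\big(\sign(v_1(x)),\ldots,\sign(v_g(x))\big).
\]
The points with a given pattern form a \emph{region} of $G$. The empty tuple has one region.

Each neuron of a network outputs the sign of an affine function of the previous layer. The outputs of the last layer encode the label as a vector of signs. The first hidden layer is a tuple $\cL$ of vectors $u=(w,b)$ with $\|w\|=1$, so that
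\[
\gamma_1=\min_{u\in\cL,\ x\in S}|u(x)|.
\]
Our upper bounds use only one property of the later layers: \emph{instances in the same region of $\cL$ have the same label}.

\section{A halving learner for neural networks}\label{sec:learner}

Let $F$ be a finite sequence of labeled examples, and write $F+(x,y)$ for $F$ with $(x,y)$ appended. For a tuple $G$, let $n_G(F)$ be the number of regions of $G$ that contain an example of $F$, and put
\[
q_G(F)=\begin{cases}
0&\text{if some region of $G$ contains two examples of $F$ with different labels,}\\
2^{-n_G(F)}&\text{otherwise.}
\end{cases}
\]
Now draw $G$ at random: its length is $g\ge0$ with probability $2^{-g-1}$, and its entries are independent samples from $\mu$. The \emph{potential} of $F$ is
\[
\Psi(F)=\mathbb{E}_G[q_G(F)].
\]
The learner $\Halve$ is given in Figure~\ref{fig:halve}. It is deterministic and has no parameters.

\begin{figure}[ht]
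\centering
\begin{tcolorbox}
\begin{center}$\Halve$\end{center}
\textbf{Initialize:} $F$ is the empty sequence.\\
\textbf{for $t=1,2,\ldots$:}
\begin{enumerate}
\item Given $x_t$, predict a label $\hat y_t$ that maximizes $\Psi(F+(x_t,\hat y_t))$, breaking ties in a fixed order.
\item Given $y_t$, append $(x_t,y_t)$ to $F$ if $y_t\ne\hat y_t$.
\end{enumerate}
\end{tcolorbox}
\caption{Halving over random first layers.}
\label{fig:halve}
\end{figure}

\begin{lemma}\label{lem:halving}
After $\Halve$ has made $m$ mistakes, $\Psi(F)\le2^{-m}$.
\end{lemma}

\begin{proof}
For all $G,F,x$ and all labels $y\ne y'$,
\[
q_G(F+(x,y))+q_G(F+(x,y'))\le q_G(F).
\]
Indeed, if the region of $x$ contains no example of $F$, then each term equals $q_G(F)/2$. If it contains one, then that example's label differs from $y$ or from $y'$, so one term is $0$ and the other is at most $q_G(F)$.

Taking expectations gives the same inequality for $\Psi$. On a mistake, apply it to $y_t$ and $\hat y_t$. The term with $\hat y_t$ is at least as large as the other, so $\Psi(F+(x_t,y_t))\le\Psi(F)/2$. Initially $\Psi(F)=1$.
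\end{proof}

\section{Characterizing the mistake bound}\label{sec:char}

\subsection{Upper bound of Theorem~\ref{thm:main}}

Fix a target network and a non-empty realizable sequence $S$. Let $Z$ be the number of regions of $\cL$ that meet $S$.

\begin{theorem}\label{thm:upper}
We have $Z\le\TS(d,\gamma_1)$ and
\[
\M(\Halve,S)\le\frac{12Z}{\gamma_1^2}\log\frac{48Z}{\gamma_1^2}.
\]
\end{theorem}

The proof rests on the following estimate for a single neuron.

\begin{lemma}\label{lem:gauss}
Let $A\subset B(\R^d)$ have at most $m$ points, where $m\ge1$. Suppose that $\|u\|^2\le2$ and $|u(x)|\ge\gamma>0$ for all $x\in A$. Then $v\sim\mu$ agrees with $u$ on $A$ with probability at least $\frac12(4m)^{-4/\gamma^2}$.
\end{lemma}

\begin{proof}
For every measurable set $K=-K$ and every vector $h$, a change of variables and the symmetry $v\mapsto-v$ give
\begin{equation}\label{eq:shift}
\mu(h+K)=e^{-\|h\|^2/2}\int_K\frac{e^{\langle h,v\rangle}+e^{-\langle h,v\rangle}}{2}\,d\mu(v)\ge e^{-\|h\|^2/2}\mu(K).
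\end{equation}
Take $\lambda=2\sqrt{\ln(4m)}/\gamma$ and $K=\{v:|v(x)|<\lambda\gamma\text{ for all }x\in A\}$. By \eqref{eq:tail} and a union bound, $\mu(K)\ge1-2me^{-\lambda^2\gamma^2/4}=1/2$. Since $|\lambda u(x)|\ge\lambda\gamma$ on $A$, every vector in $\lambda u+K$ agrees with $u$ on $A$. By \eqref{eq:shift}, this set has measure at least $\frac12e^{-\lambda^2}=\frac12(4m)^{-4/\gamma^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Pick one instance of $S$ from each of the $Z$ regions. Any two of these are separated by a neuron of $\cL$, whose hyperplane is at distance at least $\gamma_1$ from all of $S$. Hence $Z\le\TS(d,\gamma_1)$.

\emph{Few neurons suffice.} Start with an empty tuple $G^\star$. While some neuron of $\cL$ separates two instances of $S$ that share a region of $G^\star$, add it to $G^\star$. The number of parts into which $G^\star$ cuts $S$ starts at $1$, grows at each step, and never exceeds $Z$. So we end with a tuple $G^\star=(u_1,\ldots,u_g)$, with $g\le Z-1$, that cuts $S$ into the same $Z$ parts as $\cL$. Each $u_i$ separates two points of the unit ball, so its bias lies in $[-1,1]$ and $\|u_i\|^2\le2$.

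\emph{The potential is large.} Suppose that $\Halve$ makes $m\ge1$ mistakes. Let $F$ be its final sequence, and let $A$ be the set of instances in $F$. Let $p\in(0,1]$ be any number such that, for each $i$, a sample from $\mu$ agrees with $u_i$ on $A$ with probability at least $p$.

With probability at least $2^{-g-1}p^g$, the random tuple $G$ has length $g$ and its $i$-th entry agrees with $u_i$ on $A$ for every $i$. Such a $G$ cuts $A$ exactly as $\cL$ does, into at most $Z$ parts with one label each, so $q_G(F)\ge2^{-Z}$. By Lemma~\ref{lem:halving},
\[
2^{-m}\ge\Psi(F)\ge2^{-g-1}p^g\,2^{-Z}\ge(p/4)^Z,
\]
that is,
\begin{equation}\label{eq:master}
m\le Z\log(4/p).
\end{equation}

\emph{Solving for $m$.} By Lemma~\ref{lem:gauss} we may take $p=\frac12(4m)^{-4/\gamma_1^2}$. With $a=6Z/\gamma_1^2$, this gives
\[
m\le3Z+\frac{4Z}{\gamma_1^2}\log(4m)\le a\log(4m).
\]
As $\log(4m)\le4\sqrt m$, we get $m\le16a^2$. Substituting back, $m\le a\log(64a^2)=2a\log(8a)$.
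\end{proof}

\subsection{Lower bound of Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:lower}
For every learner $\Lrn$, every $d\ge1$ and every $\eps>0$, there are a network with input dimension $d$ and a realizable sequence $S$ such that $\gamma_1\ge\eps$ and $\M(\Lrn,S)=\TS(d,\eps)$. If $d\ge1/\eps^2$, this is at least $\frac15\left(\TS(d,\eps)+1/\eps^2\right)$.
\end{theorem}

\begin{proof}
Let $S=x_1,\ldots,x_N$ be a $(d,\eps)$-TS-packing of size $N=\TS(d,\eps)$. In round $t$, let $y_t$ be any label other than the learner's prediction. This forces $N$ mistakes, and we now build a network that realizes these labels.

The first hidden layer is a tuple $G$ of $g\ge1$ hyperplanes that are at distance at least $\eps$ from $S$ and together separate all its pairs. Thus $\gamma_1\ge\eps$, and the patterns $r_G(x_i)$ are distinct. The second hidden layer has the $N$ neurons
\[
z_i(x)=\sign\big(\langle r_G(x_i),r_G(x)\rangle-g+1\big).
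\]
Distinct patterns have inner product at most $g-2$, so $z_i(x_t)=1$ if and only if $i=t$. Write $y_{i,j}\in\{\pm1\}$ for the $j$-th bit of the label $y_i$. The $j$-th output neuron computes
\[
\sign\Big(\sum_{i=1}^N y_{i,j}\,(z_i(x)+1)\Big),
\]
which equals $y_{t,j}$ at $x=x_t$. (The convention in \cite{DMM25} is that all weight vectors and layer outputs have norm $1$. Rescaling by positive factors achieves this without changing any sign.)

Now let $d\ge1/\eps^2$. If $\eps\le1/2$, then the standard basis $e_1,\ldots,e_d$ is a $(d,\eps)$-TS-packing, by the hyperplanes $\langle e_i,x\rangle=1/2$. Hence $1/\eps^2\le d\le N$. If $\eps>1/2$, then $1/\eps^2<4\le4N$. In both cases $N+1/\eps^2\le5N$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{Removing the margin factor}\label{sec:tight}

To prove Theorem~\ref{thm:tight} we keep the learner and inequality~\eqref{eq:master}, and use a different value of $p$. The new value depends on the dimension. This does no harm, because for small margins $\TS(d,\gamma_1)$ depends on the dimension in the same way.

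\begin{lemma}\label{lem:cube}
In the setting of Lemma~\ref{lem:gauss}, if $\gamma\le1$ then the probability of agreement is also at least $(\gamma/9)^{d+1}$.
\end{lemma}

\begin{proof}
Let $n=d+1$ and $K=[-\gamma/2,\gamma/2]^n$. The one-dimensional Gaussian density exceeds $1/3$ on $[-1/2,1/2]$, so $\mu(K)\ge(\gamma/3)^n$. For $v\in K$ and $x\in A$ we have $|v(x)|\le\sqrt2\,\|v\|<\gamma\sqrt n$. Hence every vector in $\sqrt n\,u+K$ agrees with $u$ on $A$. By \eqref{eq:shift}, this set has measure at least $e^{-n}(\gamma/3)^n\ge(\gamma/9)^n$.
\end{proof}

\begin{lemma}\label{lem:ts}
If $d\ge1$ and $0<\eps\le1/16$, then $\TS(d,\eps)\ge\eps^{-(d+1)/6}$.
\end{lemma}

\begin{proof}
Let $N=\TS(d,\eps)$. Points spaced $2\eps$ apart along a diameter form a TS-packing, by the perpendicular bisectors of consecutive points. Thus $N^2\ge\eps^{-2}$, and it suffices to show that $N^4\ge\eps^{-(d-1)}$. This is trivial for $d=1$.

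For $d\ge2$, let $\delta=\eps^{1/4}\ge2\sqrt\eps$, and take a maximal subset of $B(\R^{d-1})$ with pairwise distances at least $\delta$. The $\delta$-balls around its points cover $B(\R^{d-1})$, so by volume it has at least $\delta^{-(d-1)}$ points. Lift it to the unit sphere of $\R^d$ by $z\mapsto(z,\sqrt{1-\|z\|^2})$, which does not decrease distances. Distinct lifted points $x,x'$ satisfy
\[
\langle x,x'\rangle\le1-\delta^2/2\le1-2\eps.
\]
So the affine function $\langle x,\cdot\rangle-(1-\eps)$ equals $\eps$ at $x$, and is at most $-\eps$ at every other lifted point. The lifted set is therefore a $(d,\eps)$-TS-packing, and $N\ge\eps^{-(d-1)/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Use $\Halve$, and let $N=\TS(d,\gamma_1)$. If $\gamma_1>1/16$, Theorem~\ref{thm:upper} already gives $O(N\log(2N))$ mistakes. Otherwise, by Lemmas~\ref{lem:cube} and~\ref{lem:ts}, inequality~\eqref{eq:master} holds with
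\[
p=(\gamma_1/9)^{d+1}\ge\gamma_1^{2(d+1)}\ge N^{-12}.
\]
Since $Z\le N$, we obtain $\M(\Halve,S)\le N(2+12\log N)$.
\end{proof}

\section{Open questions and future work}

\paragraph{The remaining logarithm.}
With $N=\TS(d,\gamma)$, the optimal mistake bound at margin $\gamma$ lies between $N$ and $O(N\log(2N))$. Is it $O(N)$, with a constant independent of $d$ and $\gamma$?

\paragraph{Running time.}
Our results concern only the number of mistakes. The learner of \cite{DMM25} maintains exponentially many experts, and ours compares Gaussian integrals that we do not know how to evaluate efficiently. Can the bound of Theorem~\ref{thm:tight} be attained in time polynomial in $d$ and $\TS(d,\gamma_1)$ per round?

\end{document}
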